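# Wasserstein covariate balancing ignores weak confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The parametric balancing method of Kong et al. (2023) fits a propensity score model by minimizing an integral probability metric (IPM) between the weighted control sample and the treated sample. We ask whether it adjusts for all the confounding that the data can detect. For the Wasserstein distance with $d\ge5$ covariates, it does not. When treatment has probability $1/2$, the objective contains a hidden lasso-type penalty of order $n^{-1/d}|\theta|$, caused by the integrality of optimal matchings. For uniform covariates, among others, the fitted coefficient then stays within $\sqrt{\log n/n}$ of zero under confounding as large as a constant times $n^{-2/d}$. The estimator keeps the whole bias of the unadjusted difference in means, even when the model is correctly specified. For sufficiently skewed covariates, it instead creates imbalance of order at least $n^{-2/d}$ in a randomized experiment. The MMD and the sigmoid IPM have neither defect.

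## 1. Introduction

Weighting methods remove confounding by making the covariate distribution of the control group resemble that of the treated group. When the propensity score follows a known parametric model, the standard methods leave an error of order $n^{-1/2}$. This holds for maximum likelihood and for the covariate balancing propensity score (CBPS) of Imai and Ratkovic (2014).

Kong et al. (2023) replace the moment conditions of CBPS by an IPM. Their parametric method (P-CBIPM) is consistent under a correct model, and they implement it with the Wasserstein distance, the maximum mean discrepancy (MMD) and the sigmoid IPM. The Wasserstein discriminators include every linear function of unit slope. One may therefore expect this version to react to any imbalance that CBPS reacts to.

In this paper, we ask whether the P-CBIPM actually leaves the equal weights when it should. The question arises because the method reweights one sample against another. With equal weights and equal group sizes, an optimal transport plan is a one-to-one matching. Any reweighting forces fractions of units to travel to second-best partners, and we show that this costs order $n^{-1/d}|\theta|$. An imbalance of size $\delta$, on the other hand, changes the mean slope of the objective by only $O(n^{1/d}\delta)$. The cost wins until $\delta$ is of order $n^{-2/d}$, which exceeds $n^{-1/2}$ exactly when $d\ge5$.

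Our contributions are as follows.

- We prove that the Wasserstein objective has a kink at the equal weights.
- We prove that the P-CBIPM consequently ignores confounding up to order $n^{-2/d}$, so it is not uniformly $\sqrt n$-consistent under a correct model.
- We give fixed randomized experiments in which it is not $\sqrt n$-consistent at all.

## 2. Preliminaries

### 2.1. Notations and Models

We observe $n$ independent copies of $(X,T,Y)$, where $X\in\mathcal X=[-1/2,1/2]^d$, $d\ge5$, and $T$ is binary. We assume ignorability, bounded outcome regressions $m_t(x)=\mathbb E(Y(t)\mid X=x)$, and bounded conditional variances. The density $q$ of $X$ is fixed, while the propensity score $\pi$ may depend on $n$. Group $t$ has covariate density $p_t$, size $n_t$ and empirical distribution $\mathbb P_{t,n}$.

We write $P(\phi)=\int\phi\,dP$, identify densities with measures, and use $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathcal X$ with integral zero.

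For features $b:\mathcal X\to\mathbb R^k$, let $\mathbb P^\theta_{0,n}$ give the controls the weights $w_i(\theta)\propto\exp(\theta^\top b(X_i))$, normalized to sum to one. The Wasserstein P-CBIPM takes any minimizer $\hat\theta$ over $\Theta$ of
$$F_n(\theta)=W_1(\mathbb P^\theta_{0,n},\mathbb P_{1,n})=\max_{\phi\in\mathcal L}\,(\mathbb P^\theta_{0,n}-\mathbb P_{1,n})(\phi).$$
It estimates the average treatment effect for the treated (ATT) by
$$\widehat{\mathrm{ATT}}=\frac1{n_1}\sum_{i:T_i=1}Y_i-\sum_{i:T_i=0}w_i(\hat\theta)Y_i .$$

The following two assumptions hold throughout.

**Assumption 1.** The map $b$ is Lipschitz, and $1,b_1,\dots,b_k$ are linearly independent. The set $\Theta$ is compact and has $0$ as an interior point.

**Assumption 2.** $\mathbb P(T=1)=1/2$. The densities $q,p_0,p_1$ belong to the set $\mathcal P$ of $\Lambda$-Lipschitz densities with values in $[1/\Lambda,\Lambda]$, for a fixed $\Lambda$.

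Positive constants $c,C$ depend only on $d,\Lambda,b,\Theta$, unless stated otherwise.

### 2.2. Review of related results

**Minimum Wasserstein estimation.** Bassetti et al. (2006) and Bernton et al. (2019) fit a model distribution to one sample. They obtain consistency and, in one dimension, $\sqrt n$ asymptotics. Bellemare et al. (2017) and Stanczuk et al. (2021) show that minibatch Wasserstein losses can have wrong minimizers. These works do not study the reweighting of one sample against another. To our knowledge, no lower bound on the error of the P-CBIPM beyond the parametric one was known.

**Unrestricted Wasserstein weights.** Minimizing $W_1$ over all weights gives nearest neighbor matching (Kallus, 2020; Reygner and Touboul, 2022; Lang et al., 2026). That estimator has a dimension-dependent smoothing bias (Abadie and Imbens, 2006). The effect studied here occurs even with a single parameter.

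**Random matching.** Dobrić and Yukich (1995) and Barthe and Bordenave (2013) study the limit of the matching cost. The Poincaré inequality bounds its fluctuations by $n^{-1/2}$ (see D'Achille et al., 2026), which is too coarse for our purpose. Feng (2026) obtains sharp fluctuations for the quadratic cost when $d\ge5$. We prove the estimates we need for the linear cost in the Appendix.

## 3. The Wasserstein objective near the equal weights

We first take groups of the same size. Let $X_1,\dots,X_N\sim p_0$ be the controls and $Z_1,\dots,Z_N\sim p_1$ the treated units, with empirical distributions $\mu$ and $\nu$. Put
$$\xi=\mu-\nu,\qquad W=\max_{\phi\in\mathcal L}\xi(\phi),\qquad \ell=N^{-1/d},\qquad L=\log\log N .$$
In this section $N$ is large and
$$\|p_t-q\|_2\le\ell^2,\qquad t=0,1. \tag{1}$$

The optimal matching cost is $\mathsf C(X;Z)=\min_\sigma\sum_i|X_i-Z_{\sigma(i)}|=NW$. Let $\psi\in\mathcal L$ be the centered version of $x\mapsto\mathbb E(\mathsf C\mid X_1=x)$. Linearizing the weights in $\theta$ gives the increment
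$$H(\theta)=\max_{\phi\in\mathcal L}\{\xi(\phi)+\theta^\top\Gamma(\phi)\}-W,\qquad \Gamma(\phi)=\mathrm{Cov}_\mu(b,\phi).$$

The first proposition exhibits the hidden penalty.

**Proposition 3.1.** For all $\theta$,
$$\mathbb EH(\theta)\ge\theta^\top\mathrm{Cov}_{p_0}(b,\psi)+c\,\ell\,|\theta| .$$

The second shows that the penalty dominates the noise once $|\theta|$ is slightly larger than $N^{-1/2}$.

**Proposition 3.2.** For $|\theta|\le\ell^2$, $\mathrm{Var}\,H(\theta)\le C\ell^2L/N$. There is also a random variable $A$ with $\mathbb EA^2\le C\ell^2L$ such that every maximizer $\phi$ in $H(\theta)$, for every $|\theta|\le\ell^2$, satisfies $\|\phi\|_2+|\Gamma(\phi)|\le CA$.

The third identifies the linear term that competes with the penalty.

**Proposition 3.3.** There is $\beta>0$, depending only on $d$, such that
$$\Big|\mathrm{Cov}_{p_0}(b,\psi)-\frac{(d-1)\beta}{2d}\,\ell\,\mathrm{Cov}_q(b,q^{-1/d})\Big|\le \frac C\ell\max_t\|p_t-q\|_2+o(\ell).$$

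## 4. Covariate balancing using the Wasserstein distance

### 4.1. Weak confounding

We return to the random group sizes $n_0,n_1$. Let $r_n=\sqrt{\log n/n}$.

**Theorem 4.1.** There are $\varepsilon_0,c>0$ with the following property. Suppose that
$$|\mathrm{Cov}_q(b,q^{-1/d})|\le\varepsilon_0\qquad\text{and}\qquad\|\pi-1/2\|_\infty\le\varepsilon_0n^{-2/d}. \tag{2}$$
Then, with probability tending to one,
$$F_n(\theta)\ge F_n(0)+c\,n^{-1/d}|\theta|\quad\text{for all }\theta\in\Theta\text{ with }|\theta|\ge r_n. \tag{3}$$
Consequently $\mathbb P(|\hat\theta|\le r_n)\to1$, and
$$\widehat{\mathrm{ATT}}-\mathrm{ATT}=4\,\mathrm{Cov}(m_0(X),\pi(X))+O_P(r_n). \tag{4}$$

The leading term in (4) is the bias of the unadjusted difference in means. The covariance in (2) vanishes for every $b$ when $q$ is uniform, and for $b(x)=x$ whenever $q(x)=q(-x)$. The theorem holds whether or not the weight model is correct.

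**Comparison with CBPS.** Let $X$ be uniform, $b(x)=x$ and $m_0(x)=x_1$. Let $\operatorname{logit}\pi(x)=a_nx_1$ with $a_n=\varepsilon_0n^{-2/d}$. Both working models of CBPS are correct, and its error is $O_P(n^{-1/2})$. A two-sample $t$-test on the first covariate detects the confounding with power tending to one. Yet the Wasserstein P-CBIPM satisfies
$$n^{2/d}\,(\widehat{\mathrm{ATT}}-\mathrm{ATT})\to\varepsilon_0/12\quad\text{in probability}.$$
Such behavior is familiar from sparse estimators (Leeb and Pötscher, 2008). Here it occurs although no penalty was added.

### 4.2. Randomized experiments

The first condition in (2) cannot be dropped, because the linear term can overcome the penalty. For a unit vector $e$, let
$$g_e=e^\top(b-q(b)),\qquad I_\pm(e)=\int(g_e)_\pm\,q^{1-1/d}.$$

**Theorem 4.2.** Suppose that $\pi\equiv1/2$ and $I_-(e)\ge4I_+(e)$ for some $e$. Then there is $c>0$, depending also on $q$, such that with probability tending to one,
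$$|\hat\theta|\ge c\,n^{-2/d}\qquad\text{and}\qquad|\mathbb P^{\hat\theta}_{0,n}(b)-\mathbb P_{1,n}(b)|\ge c\,n^{-2/d}.$$
In particular, $\sqrt n(\widehat{\mathrm{ATT}}-\mathrm{ATT})$ is not tight for at least one of the outcome models $m_0=b_j$.

The true coefficient here is $0$, and the imbalance before weighting is $O_P(n^{-1/2})$.

For an example, take $b(x)=x$ and $q(x)=\epsilon+(1-\epsilon)\chi(x_1)$, where $\chi$ is a Lipschitz density supported in $[1/2-\epsilon^2,1/2]$. Then $I_+(e_1)\le\epsilon$ and $I_-(e_1)\ge\epsilon^{1-1/d}/8$, so the condition holds for small $\epsilon$.

### 4.3. Choice of the set of discriminators

A standard minimum distance argument shows that, among the three IPMs, these failures are specific to the Wasserstein distance.

**Proposition 4.3.** Suppose that $\operatorname{logit}\pi=\alpha+\theta_0^\top b$, where $\alpha$ and $\theta_0\in\Theta$ may depend on $n$. The errors of $\hat\theta$ and $\widehat{\mathrm{ATT}}$ are $O_P(n^{-1/2})$ for the P-CBIPM with the Gaussian MMD or the sigmoid IPM. They are $O_P(n^{-1/d})$ with the Wasserstein distance.

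## 5. Estimation of the ATE

For the average treatment effect (ATE), Kong et al. (2023) give the controls the weights $1/n+(n_1/n)w_i(\theta)$ and compare them with the pooled sample. The difference of these two measures is $(n_1/n)(\mathbb P^\theta_{0,n}-\mathbb P_{1,n})$, so the fitted coefficient is again $\hat\theta$. The treated weights are obtained by exchanging the groups, and (2) is invariant under this exchange. Hence, under (2), their ATE estimator is also the unadjusted difference in means plus $O_P(r_n)$.

## 6. Discussions

Kong et al. (2023) observe that a small set of discriminators suffices for the consistency of the P-CBIPM. Our results show that a large set can make it polynomially less accurate.

We have not proved a matching upper bound. The worst-case error under a correct model lies between $n^{-2/d}$ and $n^{-1/d}$. The constant in Proposition 3.1 comes from a compactness argument and is not explicit. Our results concern equal allocation and the exact Wasserstein distance. Other allocation ratios, and neural approximations of the Lipschitz class, remain open.

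## Appendix A. Proofs for theoretical results

Sections A.1–A.3 use the setting of Section 3. A 1-Lipschitz function $\phi$ is *optimal* if $\xi(\phi)=W$. Given an optimal matching $\sigma$, this means that $\phi(X_i)-\phi(Z_{\sigma(i)})=|X_i-Z_{\sigma(i)}|$ for all $i$. Maximizers are always selected measurably.

Put $\omega=\ell+W_2(\mu,p_0)+W_2(\nu,p_1)$. Since $d>4$, Fournier and Guillin (2015, Theorem 1) give $\mathbb E\omega^2\le C\ell^2$. We have $W\le C\omega$, and every $\phi\in\mathcal L$ satisfies
$$\mu(\phi^2)+\nu(\phi^2)\le C(\|\phi\|_2^2+\omega^2),\qquad\|\phi\|_\infty\le C\|\phi\|_2^{2/(d+2)}. \tag{A.1}$$

### A.1. The hidden penalty

The first lemma is a form of classical facts on the assignment game (Shapley and Shubik, 1971; Leonard, 1983).

**Lemma A.1.** Let $v$ be the pointwise infimum of the optimal functions that vanish at $0$. Then $v$ is optimal and
$$v(y)=\mathsf C(X;Z)-\mathsf C(X,0;Z,y), \tag{A.2}$$
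where the last cost has an extra control at $0$ and an extra treated unit at $y$. In particular, $\mathbb E(v(X_1)\mid X_1=x)=\psi(x)-\psi(0)$.

*Proof.* The Lipschitz condition and the equalities on matched pairs survive an infimum, so $v$ is optimal. Testing the enlarged problem with $v$ gives "$\ge$" in (A.2).

For the converse, transport $\sum_i\delta_{X_i}+\frac12\delta_0+\frac12\delta_y$ to $\sum_j\delta_{Z_j}+\delta_y$. Merging the two half-mass rows of a plan gives a doubly stochastic matrix. By Birkhoff's theorem, the plan is a mixture of matchings in which the extra control is at $0$ or at $y$, each with probability $1/2$. Its cost is thus at least $\frac12\{\mathsf C(X,0;Z,y)+\mathsf C(X;Z)\}$.

By duality, some 1-Lipschitz $\phi$ makes $N\xi(\phi)+\frac12(\phi(0)-\phi(y))$ at least this large. This forces equality in both
$$N\xi(\phi)\le\mathsf C(X;Z),\qquad N\xi(\phi)+\phi(0)-\phi(y)\le\mathsf C(X,0;Z,y),$$
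which proves (A.2). For $y=X_1$, the last cost in (A.2) equals $\mathsf C(0,X_2,\dots,X_N;Z)$. This gives the conditional mean. ∎

The numbers $v(Z_j)+|X_i-Z_j|-v(X_i)$, $j\le N$, are nonnegative and vanish for $j=\sigma(i)$. Let $s_i$ be the second smallest of them.

**Lemma A.2.** For each $a>0$ there is $c_a>0$ such that, for large $N$ and every ball $B\subset\mathcal X$ of radius $a$,
$$\mathbb P(X_1\in B,\ s_1\ge c_a\ell)\ge c_a .$$

*Proof.* Define
$$\bar v(y)=\min_j\{v(Z_j)+|y-Z_j|\}\ge v(y).$$
We also have
$$v(y)=\max\big\{-|y|,\ \max_i\,(v(X_i)-|y-X_i|)\big\},$$
because the right side is optimal, vanishes at $0$, and is at most $v$.

*Step 1.* Let $U$ be uniform on $B$ and independent of the data. We claim that, for some $\delta>0$ and all large $N$,
$$\mathbb P\big(\bar v(U)-v(U)\ge5\delta\ell\big)\ge\delta. \tag{A.3}$$
Otherwise $(\bar v-v)(U)/\ell\to0$ in probability along some sequence of $N,B,p_0,p_1$. Center at $U$ and magnify by $1/\ell$. The following objects are tight:

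- the 1-Lipschitz functions $(v(U+\ell\,\cdot)-v(U))/\ell$ and $(\bar v(U+\ell\,\cdot)-v(U))/\ell$;
- the two rescaled samples, whose limits are conditionally independent Poisson processes with intensities in $[1/\Lambda,\Lambda]$;
- the rescaled partners of the two controls nearest to $U$, because $\mathbb EW\le C\ell$.

Pass to a subsequence, and to an almost surely convergent version by Skorokhod's theorem. For fixed $y$, the laws of $U+\ell y$ and $U$ merge in total variation. Hence the two functions have the same limit $u$, and $u(y+\cdot)-u(y)$ has the law of $u$. Let $S$ be the limiting point set.

We show that $u$ is affine; compare Caffarelli and Crandall (2010). By the formulas for $\bar v$ and $v$, every $y\notin S$ starts a *descending* ray and an *ascending* ray, along which $u$ changes at unit rate. Each ray is infinite or ends in $S$. The Lipschitz condition makes the two rays opposite. Almost every $y$ lies on no line through two points of $S$, so at least one of its rays is infinite.

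An infinite ascending ray from $y$ in direction $e$ gives $u(x)\ge u(y)+e^\top(x-y)$ for all $x$. An infinite descending ray in direction $-e$ gives the reverse inequality. There are two cases.

- If infinite rays of both kinds occur, these inequalities force all of them to be parallel to one vector $e$. For almost every $y$ the line $y+\mathbb Re$ misses $S$. Both rays from such a $y$ are infinite, and $u$ is affine.
- If only one kind occurs, $u$ has supporting planes on the same side at a dense set of points. It is then convex or concave.

Convexity is invariant under translation, so $\mathbb E[(u(y)+u(-y))1\{u\text{ convex}\}]=0$. The integrand is nonnegative. Thus a convex $u$ is almost surely odd, hence affine. The concave case is the same.

The two limiting matched pairs are therefore both parallel to $\nabla u$. Poisson processes almost surely contain no two disjoint parallel pairs. This contradiction proves (A.3).

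*Step 2.* Let $v',\bar v'$ be computed without $X_N,Z_N$. Adding this pair changes any matching cost by at most $|X_N-Z_N|$, so (A.2) gives $\|v-v'\|_\infty\le2|X_N-Z_N|$. By Step 1, the event
$$X_N\in B,\qquad(\bar v'-v')(X_N)\ge5\delta\ell,\qquad|X_N-Z_N|\le\delta\ell$$
has probability at least $c_a/N$. On it, $v(Z_j)+|X_N-Z_j|-v(X_N)\ge\delta\ell$ for all $j<N$. Hence $\sigma(N)=N$ and $s_N\ge\delta\ell$. Letting each $Z_j$ play the role of $Z_N$ gives $N$ disjoint events of equal probability. ∎

**Proof for Proposition 3.1.** Write $\theta=|\theta|e$ and $g=e^\top(b-p_0(b))$. By Assumption 1, $g\ge c$ on some ball $B$ of radius $c$. Put $t_i=\min(s_i,\ell)1_B(X_i)$ and
$$\phi(y)=\min_i\{v(Z_{\sigma(i)})+t_i+|y-Z_{\sigma(i)}|\}.$$
Since $0\le t_i\le s_i$, we have $\phi(X_i)=v(X_i)+t_i$ and $\phi(Z_{\sigma(i)})\le v(Z_{\sigma(i)})+t_i$. So $\phi$ is optimal, and $H(\theta)\ge|\theta|\{\mu(g\phi)-\mu(g)\mu(\phi)\}$. Lemmas A.1 and A.2 give
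$$\mathbb E\mu(g\phi)=p_0(g\psi)+\mathbb E[g(X_1)t_1]\ge p_0(g\psi)+c\ell .$$
Finally, $\mathbb E|\mu(g)\mu(\phi)|\le CN^{-1/2}=o(\ell)$. ∎

### A.2. Fluctuations

**Lemma A.3.** For bounded $g$, $\mathbb E\sup_\phi|(\mu-p_0)(g\phi)|\le C\ell\|g\|_2$, where $\phi$ ranges over the 1-Lipschitz functions bounded by $\sqrt d$.

*Proof.* Let $J=\lfloor\log_2(1/\ell)\rfloor$. Let $\phi_j$ be the average of $\phi$ on the dyadic cubes $Q$ of side $2^{-j}$, with $\phi_{-1}=0$. Then $|\phi_j-\phi_{j-1}|\le C2^{-j}$ and $|\phi-\phi_J|\le C\ell$. By Cauchy–Schwarz,
$$\sum_Q\mathbb E|(\mu-p_0)(g1_Q)|\le C2^{jd/2}N^{-1/2}\|g\|_2 .$$
Multiply by $2^{-j}$ and sum over $j\le J$. The remainder contributes at most $C\ell\,p_0(|g|)$. ∎

Write $G(p_0,p_1)=\mathbb EW$. It is a polynomial in the two densities. Its partial derivatives are $\psi_0=\psi$ and the analogous function $\psi_1$ for the treated sample. For $\rho$ with integral zero, put $\|\rho\|_{-1}=\sup\{\int\phi\rho:\|\nabla\phi\|_2\le1\}$. The next two lemmas do not require (1).

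**Lemma A.4.** Let $p_0,p_1\in\mathcal P$, and let $\rho_0,\rho_1$ be bounded, with integral zero and $p_t+\rho_t\ge0$. Then
$$G(p_0+\rho_0,p_1+\rho_1)\le G(p_0,p_1)+\sum_t\Big\{\int\psi_t\rho_t+\frac C\ell\|\rho_t\|_{-1}^2+C\ell\|\rho_t\|_2^2\Big\}.$$

*Proof.* Move each point $x$ of group $t$ to $x+V_t(x)$, and call the new laws $\tilde p_t$. They may leave the cube. Let $D_i=X_i-Z_{\sigma(i)}$. Almost surely $\nabla_{X_i}\mathsf C=-\nabla_{Z_{\sigma(i)}}\mathsf C=D_i/|D_i|$. Keep the old matching and use $|D+a|\le|D|+a^\top D/|D|+|a|^2/(2|D|)$. This gives
$$G(\tilde p_0,\tilde p_1)\le G(p_0,p_1)+\sum_t\int\nabla\psi_t^\top V_t\,p_t+\frac1N\mathbb E\sum_i\frac{|V_0(X_i)-V_1(Z_{\sigma(i)})|^2}{2|D_i|}. \tag{A.4}$$
For every $x$,
$$\mathbb E\max_j|x-Z_j|^{-1}\le\int_0^\infty\min(1,CNs^{-d})\,ds\le C/\ell,$$
and likewise for the controls. The last term of (A.4) is thus at most $C\ell^{-1}\sum_t\|V_t\|_2^2$.

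Drop the index $t$. Solve $-\Delta h=\rho$ with Neumann conditions, and set $V=\nabla h/p$. The cosine expansion gives $\|\nabla h\|_2=\|\rho\|_{-1}$ and $\|\nabla^2h\|_2=\|\rho\|_2$. Therefore
$$\|V\|_2\le C\|\rho\|_{-1},\qquad\|\nabla V\|_2\le C\|\rho\|_2,\qquad\int\nabla\psi^\top Vp=\int\psi\rho .$$

For a smooth 1-Lipschitz $\phi$ on $\mathbb R^d$ and $s\in[0,1]$, put $\phi^s(x)=\phi(x+sV(x))$. Then $\frac d{ds}\int\phi^sp=\int\nabla\phi(x+sV)^\top\nabla h$. Moreover,
$$|\nabla\phi(x+sV)-\nabla\phi^s|\le|\nabla V|,\qquad\int(\nabla\phi^s)^\top\nabla h=\int\phi^s\rho,\qquad|\phi^s-\phi|\le|V| .$$
Integrating in $s$ gives $W_1(\tilde p,p+\rho)\le C\|\rho\|_{-1}\|\rho\|_2$. To finish, note that $G$ is 1-Lipschitz for $W_1$ in each argument, and that $\|\rho\|_{-1}\|\rho\|_2\le\ell^{-1}\|\rho\|_{-1}^2+\ell\|\rho\|_2^2$. ∎

**Lemma A.5.** Let $\psi^q$ denote $\psi$ when $p_0=p_1=q$. Then $\|\psi-\psi^q\|_2\le C\ell^{-1}\max_t\|p_t-q\|_2$.

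*Proof.* We first show that $G$ is convex in each argument. We use the ultrametric argument known for valuated matroids (see Brändén and Huh, 2020). Fix all other points and put $K(x,y)=\mathsf C(x,y,X_3,\dots,X_N;Z)$.

Superpose optimal matchings for $(x,y)$ and $(z,0)$. The alternating path that starts at $x$ ends at $z$ or at $0$. Switching along it gives
$$K(x,y)+K(z,0)\ge\min\{K(z,y)+K(x,0),\ K(0,y)+K(z,x)\}.$$
So $K'(x,y)=K(x,y)-K(x,0)-K(y,0)+K(0,0)$ satisfies $K'(x,y)\ge\min\{K'(x,z),K'(z,y)\}$. Taking $z=0$ shows that $K'\ge0$.

For each $s\ge0$, the relation $K'>s$ is symmetric and transitive, so its indicator is a positive semidefinite kernel. Integrating in $s$ gives $\iint K\rho\rho=\iint K'\rho\rho\ge0$ whenever $\int\rho=0$. This proves the convexity.

Let $\mathsf Q(\rho_0,\rho_1)$ be the second derivative of $G$ at a point of $\mathcal P^2$. Lemma A.4 gives $\mathsf Q\le C\ell^{-1}\sum_t\|\rho_t\|_2^2$. Also,
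$$\mathsf Q(\rho_0,\rho_1)+\mathsf Q(\rho_0,-\rho_1)=2\mathsf Q(\rho_0,0)+2\mathsf Q(0,\rho_1)\ge0,$$
so $|\mathsf Q|$ obeys the same bound. Polarize, and integrate along the segment from $(q,q)$ to $(p_0,p_1)$. ∎

**Lemma A.6.** Under (1), $\|\psi\|_2\le C\ell$. If $\int\rho=0$ and $|\rho|\le1/\Lambda$, then
$$\mathbb E\max_{\phi\in\mathcal L}\Big\{\xi(\phi)+\int\phi\rho\Big\}\le\mathbb EW+\frac C\ell\|\rho\|_{-1}^2+C\ell\|\rho\|_2. \tag{A.5}$$

*Proof.* Let $g=\rho_-/p_0$. Replace each $X_i$, with probability $g(X_i)$, by an independent draw from $\rho_+/\int\rho_+$. The new controls are independent with density $p_0+\rho$. Let $\mu'$ be their empirical distribution and $c_\phi=\int\phi\rho_+/\int\rho_+$. Then
$$\mathbb E(\mu'(\phi)\mid\mu)-\mu(\phi)=-\mu\big(g(\phi-c_\phi)\big)=\int\phi\rho-(\mu-p_0)\big(g(\phi-c_\phi)\big). \tag{A.6}$$
Jensen's inequality and Lemmas A.3 and A.4 give (A.5) with the extra term $\int\psi\rho$ on the right.

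When $p_0=p_1=q$, $\xi$ and $-\xi$ have the same law, so the left side of (A.5) is at least $\mathbb EW$. Taking $\rho=-s\psi^q$ and $s\downarrow0$ gives $\|\psi^q\|_2\le C\ell$. By Lemma A.5, $\|\psi\|_2\le C\ell$ under (1), and the extra term is absorbed. ∎

We next show that nearly optimal discriminators are small. As in Chatterjee (2014), we compare the suprema over subclasses with the full supremum.

We use the following inequality (Panchenko, 2003, Theorem 1). Let $\eta_i,\eta_i'$ be i.i.d. and let $f$ range over a countable class. Put $\Sigma=\sup_f\sum_if(\eta_i)$ and $\mathsf V=\mathbb E_{\eta'}\sup_f\sum_i(f(\eta_i)-f(\eta_i'))^2$. Then
$$\mathbb P\big(\Sigma\ge\mathbb E\Sigma+2\sqrt{\mathsf Vt}\big)\le4e^{1-t/2}.$$

**Lemma A.7.** There is $A\ge\omega$ with $\mathbb EA^2\le C\ell^2L$ such that, for all $\phi\in\mathcal L$,
$$\|\phi\|_2^2\le A^2+C\ell^{-1}\big(W-\xi(\phi)\big).$$

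*Proof.* With $J$ as in Lemma A.3, set $j_0=0$ and $j_{m+1}=\min\{J,\lfloor6j_m/5\rfloor+1\}$. This sequence reaches $J$ after $M\le CL$ steps. Put $h_m=2^{j_m-J}$, so that $2^{j_m}\ell\le h_m\le2^{j_m+1}\ell$. Let $\Pi_m\phi$ be the difference between the dyadic averages of $\phi$ at sides $h_m$ and $h_{m+1}$. The $\Pi_m$ are mutually orthogonal projections, and
$$\|\Pi_m\phi\|_\infty\le Ch_{m+1},\qquad\|\phi\|_2^2\le C\ell^2+\sum_{m<M}\|\Pi_m\phi\|_2^2 .$$

The range of $\Pi_m$ has dimension at most $N2^{-dj_m}$. Hence $\Pi_m\mathcal L$ contains an $\ell$-net $\mathcal N_m$ in $L^2$ with $\log|\mathcal N_m|\le CN2^{-dj_m}(j_m+1)$. For $\zeta\in\mathcal N_m$ and $a\in\{\ell,2\ell,4\ell,\dots\}$ with $a\le2\sqrt d$, define
$$\mathcal S=\{\phi\in\mathcal L:\|\Pi_m\phi-\zeta\|_2\le\ell,\ \|\phi\|_2\le a\}.$$

Apply (A.5) with $\rho=\kappa\ell h_{m+1}^{-2}\zeta$, where $\kappa$ is a small constant. Then $|\rho|\le1/\Lambda$. Since $\rho$ has mean zero on each cube of side $h_{m+1}$, Poincaré's inequality gives $\|\rho\|_{-1}\le Ch_{m+1}\|\rho\|_2$. On $\mathcal S$ we have $\int\phi\zeta\ge\|\zeta\|_2^2-\ell\|\zeta\|_2$. Thus every nonempty $\mathcal S$ satisfies
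$$\mathbb E\sup_{\mathcal S}\xi\le\mathbb EW-\ell h_{m+1}^{-2}\big(c\|\zeta\|_2^2-C\ell^2\big).$$

Apply Panchenko's inequality to the pairs $(X_i,Z_i)$ and a countable dense subset of $\mathcal S$. By (A.1), $\mathsf V\le CN(a+\omega)^2$. There are at most $(\log N)^C$ pairs $(m,a)$. A union bound therefore gives $\Xi\ge1$ with $\mathbb E\Xi\le CL$ such that, for all these classes,
$$\sup_{\mathcal S}\xi\le\mathbb E\sup_{\mathcal S}\xi+C(a+\omega)\big(2^{-dj_m/2}\sqrt{j_m+1}+\sqrt{\Xi/N}\big).$$

Given $\phi$, choose a class containing it with $a\le2\|\phi\|_2+\ell$, and put $\tau=W-\xi(\phi)$. The last two displays give
$$\|\Pi_m\phi\|_2^2\le C\ell^2+\frac{Ch_{m+1}^2}\ell\Big\{\tau+|W-\mathbb EW|+(\|\phi\|_2+\omega)\big(2^{-dj_m/2}\sqrt{j_m+1}+\sqrt{\Xi/N}\big)\Big\}.$$
We have $\sum_mh_{m+1}^2\le C$ and $N^{-1/2}\le\ell^2$. Since $d/2>12/5$,
$$\sum_mh_{m+1}^22^{-dj_m/2}\sqrt{j_m+1}\le C\ell^2\sum_m2^{(12/5-d/2)j_m}\sqrt{j_m+1}\le C\ell^2 .$$
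Summing over $m$ yields
$$\|\phi\|_2^2\le C\ell^2L+C\ell^{-1}(\tau+|W-\mathbb EW|)+C\ell\sqrt\Xi\,(\|\phi\|_2+\omega).$$
This proves the stated inequality with $A^2=C(\ell^2L+\ell^2\Xi+\omega^2+|W-\mathbb EW|/\ell)$.

It remains to bound $\mathbb EA^2$. Let $\phi^*\in\mathcal L$ be optimal, so that $\|\phi^*\|_2\le A$. Resampling the $i$-th pair decreases $W$ by at most
$$N^{-1}\{\phi^*(X_i)-\phi^*(Z_i)-\phi^*(X_i')+\phi^*(Z_i')\}.$$
The Efron–Stein inequality and (A.1) give $\mathrm{Var}\,W\le C\,\mathbb EA^2/N$. Hence $\mathbb EA^2\le C\ell^2L+C\ell(\mathbb EA^2)^{1/2}$, which implies $\mathbb EA^2\le C\ell^2L$. ∎

**Proof for Proposition 3.2.** By (A.1), $|\Gamma(\phi)|\le C(\|\phi\|_2+\omega)$. A maximizer $\phi$ in $H(\theta)$ satisfies
$$W-\xi(\phi)\le\theta^\top(\Gamma(\phi)-\Gamma(\phi^*))\le C\ell^2(\|\phi\|_2+A).$$
Lemma A.7 then gives $\|\phi\|_2+|\Gamma(\phi)|\le CA$. Resampling one pair changes $\theta^\top\Gamma(\phi)$ by at most $C|\theta|/N$. So the same Efron–Stein argument gives $\mathrm{Var}(H(\theta)+W)\le C\ell^2L/N$. Combine this with the bound on $\mathrm{Var}\,W$. ∎

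### A.3. The linear term

Let $\mathcal L_N=\{\phi\in\mathcal L:\|\phi\|_\infty\le\ell^{1/(d+2)}\}$. By (A.1), all maximizers in Proposition 3.2 lie in $\mathcal L_N$ with probability tending to one. The next proof uses boundary functionals, as in Barthe and Bordenave (2013).

**Lemma A.8.** Let $p_0=p_1=q$ be any positive Lipschitz density. There is $\beta\in(0,\infty)$, depending only on $d$, such that:

(a) $\limsup\ell^{-1}\mathbb E\sup_{\phi\in\mathcal L_N}\xi(h\phi)\le\beta\int hq^{1-1/d}$ for every continuous $h\ge0$;

(b) $\ell^{-1}G(q,q)\to\beta\int q^{1-1/d}$;

(c) $\ell^{-1}\int\psi^q\rho\to\frac{(d-1)\beta}{2d}\int q^{-1/d}\rho$ for every $\rho\in L^2$ with integral zero.

*Proof.* For a cube $Q$, let $D(Q)$ be the supremum of $\xi(\phi)$ over 1-Lipschitz functions on $\mathbb R^d$ that vanish outside $Q$. A sum of such functions over nonoverlapping cubes is 1-Lipschitz.

Let $\gamma(s)$ be the expectation of the same supremum for a cube of side $s$, with $\xi$ replaced by the difference of two independent unit Poisson processes. It is positive and increasing, and $\gamma(js)\ge j^d\gamma(s)$ for integers $j$. Hence $\gamma(s)/s^d$ has a limit $\beta\in(0,\infty]$.

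Poissonizing the sample sizes changes $\mathbb ED(Q)$ by $O(N^{-1/2})=o(\ell)$. Raising the common intensity adds an independent centered signed measure, which increases the expectation by Jensen's inequality. By scaling, every limit point of $\mathbb ED(Q)/\ell$ lies between $\beta|Q|\inf_Qq^{1-1/d}$ and $\beta|Q|\sup_Qq^{1-1/d}$.

For a partition into cubes, $W\ge\sum_QD(Q)$. Refining the partition gives the lower bound in (b), and also $\beta<\infty$.

For (a), approximate $h$ in $L^2$ by $\tilde h=\sum_Q(\min_Qh)\chi_Q$, where $\chi_Q$ is smooth, supported in $Q$, and $0\le\chi_Q\le1$. For $\phi\in\mathcal L_N$, the function $\chi_Q\phi$ is $(1+o(1))$-Lipschitz. Thus $\xi(\chi_Q\phi)\le(1+o(1))D(Q)$. By Lemma A.3, the remainder contributes at most $C\ell\|h-\tilde h\|_2$. This proves (a).

Taking $h=1$ gives the upper bound in (b), since $\mathbb E[W1\{\phi^*\notin\mathcal L_N\}]=o(\ell)$ by Cauchy–Schwarz.

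For (c), let $V$ be a smooth vector field with compact support in the open cube. Let $q_s$ be the density of $X+sV(X)$ for small $|s|$. Use (A.4) with $V_0=V_1=sV$. Its last term is now at most $C_Vs^2\ell$, so
$$G(q_s,q_s)-G(q,q)\le2s\int\psi^q\rho+C_Vs^2\ell,\qquad\rho=-\operatorname{div}(qV).$$
By (b), the left side divided by $\ell$ tends to $\beta\int q^{1-1/d}\{\det(I+s\nabla V)^{1/d}-1\}$. Letting $s\to0$ from both sides gives
$$\frac2\ell\int\psi^q\rho\to\frac\beta d\int q^{1-1/d}\operatorname{div}V=\frac{(d-1)\beta}d\int q^{-1/d}\rho .$$
A function orthogonal to all such $\rho$ is constant, so they are dense among functions with integral zero. Since $\|\psi^q\|_2\le C\ell$, (c) follows. ∎

**Proof for Proposition 3.3.** Replace $\psi$ by $\psi^q$ using Lemma A.5, and replace $p_0$ by $q$ at a cost of $C\|p_0-q\|_2$. Then apply Lemma A.8(c) to $\rho=(b_j-q(b_j))q$. ∎

### A.4. Proofs for Section 4

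Condition on $T_1,\dots,T_n$. We may assume that $n_*=|n_0-n_1|\le\sqrt n\log\log n$, which holds with probability tending to one. Apply Section 3 to the first $N=\min(n_0,n_1)\sim n/2$ units of each group, and let $R=\mathbb P_{0,n}-\mathbb P_{1,n}-\xi$. Taylor's formula gives, uniformly over $\phi\in\mathcal L$ and $\theta\in\Theta$,
$$(\mathbb P^\theta_{0,n}-\mathbb P_{1,n})(\phi)=\xi(\phi)+\theta^\top\Gamma(\phi)+R(\phi)+O\big(|\theta|n_*/n+|\theta|^2\|\phi\|_\infty\big). \tag{A.7}$$

Up to sign, $R$ is $n_*/(N+n_*)$ times the difference between the empirical distributions of the surplus units and the retained units of the larger group. We use two kinds of random $\phi\in\mathcal L$.

- If $\phi$ depends only on the retained units, independence gives $\mathbb E|R(\phi)|\le C(n_*\ell+\sqrt{n_*})/n$.
- If $\phi$ depends only on $\mathbb P_{0,n}$ and $\mathbb P_{1,n}$, the surplus units are conditionally a simple random sample. Then $\mathbb E|R(\phi)|\le C\sqrt{n_*}/n$.

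Since $n^{-1/4}\le\ell$, in both cases
$$\mathbb E|R(\phi)|\le CL\ell\,n^{-1/2}. \tag{A.8}$$

Finally, the weights are at least $c/n_0$. So, with probability tending to one, for all $\theta\in\Theta$,
$$\theta^\top\big(\mathbb P^\theta_{0,n}(b)-\mathbb P_{0,n}(b)\big)=\int_0^1\mathrm{Var}_{\mathbb P^{s\theta}_{0,n}}(\theta^\top b)\,ds\ge c|\theta|^2. \tag{A.9}$$

**Proof for Theorem 4.1.** We have $p_1=2\pi q$ and $p_0=2(1-\pi)q$, so $\|p_t-q\|_2\le2\Lambda\varepsilon_0\ell^2$. For small $\varepsilon_0$, condition (1) holds, and Propositions 3.1 and 3.3 give $\mathbb EH(\theta)\ge2c_1\ell|\theta|$ with $c_1>0$.

Take an $L^{-2}$-net $\mathcal E$ of the unit sphere with $|\mathcal E|\le CL^{2k}$. Let $\phi_e$ be a maximizer in $H(r_ne)$, and let $\phi^\circ$ attain $F_n(0)$. Since $d\ge5$, $r_n\le\ell^2$ for large $n$. Use Proposition 3.2 with Chebyshev's inequality and (A.8) with Markov's inequality. Every power of $L$ is $o(\sqrt{\log n})$, so a union bound shows that, with probability tending to one, for all $e\in\mathcal E$,
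$$H(r_ne)\ge c_1\ell r_n,\qquad A\le L\ell,\qquad|R(\phi_e)|+|R(\phi^\circ)|\le\ell r_n/L .$$
On this event, $F_n(0)\le W+\ell r_n/L$.

Let $r_n\le|\theta|\le L\ell$, and choose $e\in\mathcal E$ nearest to $\theta/|\theta|$. The affine function
$$s\mapsto\xi(\phi_e)-W+s\,e^\top\Gamma(\phi_e)-c_1\ell s$$
is nonpositive at $0$ and nonnegative at $r_n$. It is therefore nonnegative at $|\theta|$. Replacing $|\theta|e$ by $\theta$ costs at most $C\ell|\theta|/L$. By (A.1), $\|\phi_e\|_\infty\le C(L\ell)^{2/(d+2)}$, so all remainders in (A.7) are $o(\ell|\theta|)$. Hence
$$F_n(\theta)\ge W+(c_1-o(1))\ell|\theta|,$$
which gives (3) in this range.

For $|\theta|\ge L\ell$, (A.9) and the Lipschitz property of $b$ give $F_n(\theta)\ge c|\theta|-F_n(0)$. Since $F_n(0)=O_P(\ell)$, (3) holds here too.

Because $|w_i(\theta)-1/n_0|\le C|\theta|/n_0$, the estimator differs from the difference in means by $O_P(r_n)$. That difference equals $\mathrm{ATT}+\int m_0(p_1-p_0)+O_P(n^{-1/2})$. As $p_1-p_0=4(\pi-1/2)q$, we obtain (4). ∎

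**Proof for Theorem 4.2.** Fix any unit vector $e$, write $g=g_e$, and let $0<t\le\ell^2$. Decompose
$$e^\top\Gamma(\phi)=\{q(g_+\phi)-\mu(g_-\phi)\}+(\mu-q)(g_+\phi)-\mu(g)\mu(\phi).$$
The last term is $O(N^{-1/2})$ in expectation, uniformly in $\phi$.

For the first term, use the resampling of Lemma A.6 with $\rho=tgq$. The increment (A.6) equals $t\{q(g_+\phi)-\mu(g_-\phi)\}+tc_\phi(\mu-q)(g_-)$. Jensen's inequality and Lemma A.4 give
$$\mathbb E\max_{\phi\in\mathcal L}\big[\xi(\phi)+t\{q(g_+\phi)-\mu(g_-\phi)\}\big]\le\mathbb EW+t\int\psi^qgq+Ct^2/\ell+CtN^{-1/2}.$$

The second term is always at most $C\omega$, and the maximizer in $H(te)$ lies in $\mathcal L_N$ with probability tending to one. By Jensen's inequality over $\nu$ and Lemma A.8(a), the expectation of this term at the maximizer is at most $(\beta I_++o(1))\ell$. With Lemma A.8(c), we get
$$\mathbb EH(te)\le t\ell\beta\Big\{\frac{d-1}{2d}(I_+-I_-)+I_++o(1)\Big\}+Ct^2/\ell. \tag{A.10}$$

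Since $d\ge5$, the standard deviation in Proposition 3.2 and the bound (A.8) are both $o(\ell^3)$. For the direction in the theorem, the expression in braces is at most $-I_+/5+o(1)$. Take $t=\varepsilon\ell^2$ with a small constant $\varepsilon$. Applying (A.7) to a function attaining $F_n(te)$ gives $F_n(te)\le W-c\ell^3$ with probability tending to one.

Next, apply (A.10) with $t=\ell^2$ to the signed coordinate vectors. Since $H(\theta)\ge\theta^\top\Gamma(\phi^*)$, we get $|\Gamma(\phi^*)|\le C\ell$ with probability tending to one. By (A.7),
$$F_n(\theta)\ge W-C\ell|\theta|-o_P(\ell^3)\qquad\text{uniformly over }|\theta|\le\ell^2 .$$
Therefore $|\hat\theta|\ge c\ell^2$ with probability tending to one.

The imbalance bound follows from (A.9) and $\mathbb P_{0,n}(b)-\mathbb P_{1,n}(b)=O_P(n^{-1/2})$. When $m_0=b_j$, the estimation error is $\mathbb P_{1,n}(b_j)-\mathbb P^{\hat\theta}_{0,n}(b_j)+O_P(n^{-1/2})$, which proves the last claim. ∎

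**Proof for Proposition 4.3.** Let $\mathcal M$ be the set of discriminators and $d_{\mathcal M}$ its IPM. Let $\gamma_n$ be the stated rate. For bounded $h$,
$$\mathbb E\sup_{\phi\in\mathcal M}|(\mathbb P_{t,n}-p_t)(h\phi)|\le C\|h\|_\infty\gamma_n .$$
For $\mathcal L$ this is Lemma A.3. For the RKHS ball and the sigmoid class, which is VC-subgraph, it follows from symmetrization, contraction and their $O(n^{-1/2})$ Rademacher complexities.

Let $p^\theta\propto e^{\theta^\top b}p_0\propto e^{(\theta-\theta_0)^\top b}p_1$. Expanding the exponential in monomials shows that the sample objective is within $O_P(\gamma_n)$ of $d_{\mathcal M}(p^\theta,p_1)$, uniformly in $\theta$.

We also have $d_{\mathcal M}(p^\theta,p_1)\ge c|\theta-\theta_0|$, with $c$ depending also on $\mathcal M$. Otherwise, by compactness of $\Theta$ and $\mathcal P$, a sequence of quotients $(p^\theta-p_1)/|\theta-\theta_0|$ would converge uniformly to a function with integral zero that annihilates $\mathcal M$. This function is nonzero by Assumption 1. That is impossible, because each of the three IPMs separates probability measures.

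Hence $|\hat\theta-\theta_0|=O_P(\gamma_n)$. Finally, $\widehat{\mathrm{ATT}}$ differs by $O_P(|\hat\theta-\theta_0|)$ from the estimator with the true weights, whose error is $O_P(n^{-1/2})$. ∎
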